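# Influence Spread without Monte-Carlo Simulation: Deterministic Approximation Schemes for Subcritical Independent Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Zhang, Zang and Guo bounded the spread of the Independent Cascade (IC) model by a matrix series, which converges when the propagation probabilities into (or out of) each node sum to less than 1. They used it to skip most Monte-Carlo simulations in greedy seed selection. We prove that when these sums are at most a fixed $\rho<1$, no simulation is needed, however large the degrees are. Under the incoming condition, we deterministically compute lower and upper bounds on the spread of any seed set that differ by at most $\varepsilon$, in time $(N/\varepsilon)^{O((1-\rho)^{-2})}$ on $N$ nodes. This is a fully polynomial-time approximation scheme (FPTAS) for a #P-hard quantity, and it yields a deterministic $(1-1/e)$-approximation for influence maximization. It extends to all networks whose reverse cascades have bounded expected size from every node. Under the outgoing condition, we obtain an FPTAS for seed sets of logarithmic size. For each fixed $\varepsilon$ we also handle arbitrary seed sets under that condition, and attain the ratio $1-1/e-\varepsilon$, in polynomial time.

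**Index Terms**—Influence maximization, independent cascade, upper and lower bounds, derandomization.

## 1 Introduction

Influence maximization asks for $k$ seeds in a social network that activate as many users as possible in expectation. Kempe et al. [2] showed that greedy selection achieves the ratio $1-1/e$ under the IC model, provided that the spread $\sigma(S)$ can be evaluated. Exact evaluation is #P-hard [3]. Algorithms that keep the guarantee on general networks therefore sample cascades, and are correct only with high probability.

Zhou et al. [1] asked how much of this sampling can be replaced by calculation. For the matrix $PP$ of propagation probabilities and the indicator row vector $\Pi_0^S$ of $S$, they proved
$$\sigma(S)\le \Pi_0^S\sum_{t\ge0}PP^t\,\mathbf 1. \tag{1}$$
The series converges if, for some $\rho<1$,
$$\text{(In)}\quad \max_v\sum_u pp(u,v)\le\rho \qquad\text{or}\qquad \text{(Out)}\quad \max_u\sum_v pp(u,v)\le\rho .$$
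Their UBLF algorithm prunes candidates with (1) and simulates the rest. They left lower bounds as an open problem.

The bound (1) cannot replace the remaining simulations. It counts a node once for every walk that reaches it, and it can be too large by a power of $N$ even under (In) with $\rho=1/2$ (Example 2). To correct it, one must account for the collisions between branches of a cascade. Under (In), reverse cascades with $O(\log N)$ live edges are enough, but a network with large degrees has $N^{\Theta(\log N)}$ of them. This raises the question: *can all these collisions be accounted for deterministically in polynomial time?*

We answer it affirmatively. The paper makes three **contributions**.

1) On every network, we approximate the total contribution of cascades with fewer than $h$ live edges in time $2^{O(h)}$ times the size of the network, with polynomial dependence on the accuracy (Theorem 1). Enumeration takes time $N^{O(h)}$.

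2) Under (In) with fixed $\rho$, and more generally when reverse cascades have bounded expected size, this gives an FPTAS for the spread with certified lower and upper bounds (Theorem 2). It also gives a deterministic $(1-1/e)$-approximation for influence maximization (Corollary 1).

3) Under (Out) with fixed $\rho$, we approximate all $N$ single-node spreads in time linear in the network size and polynomial in $1/\varepsilon$ (Theorem 3). For arbitrary seed sets and budgets, we give deterministic algorithms that are polynomial for each fixed $\varepsilon$ (Theorem 4).

To our knowledge, no deterministic FPTAS was previously known under (In) for unbounded degrees. Our exponents grow as $\rho\to1$, so the critical case $\rho=1$ is not covered in general. The constants are large, and we report no experiments.

Section 2 fixes the model. Section 3 derives the bounds, and Section 4 uses them to select seeds. Section 5 discusses their scope and treats (Out). Section 6 reviews related work, and Section 7 concludes. Table 1 lists the main notation.

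**TABLE 1. Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ m,\ k$ | numbers of nodes, edges and seeds |
| $R(S)$ | nodes reached from $S$ along live edges |
| $X(v)$ | one plus the number of live edges with tail in $R(v)$ |
| $\chi^+,\ \chi^-$ | $\max_v\mathbb E X(v)$ in the network and in its reversal |
| $h,\ W$ | limit on cascade size, capacity of a table |

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $N\ge2$ nodes and no loops or parallel edges. Each edge $(u,v)$ is *live* independently with a rational probability $pp(u,v)$. The IC spread is $\sigma(S)=\mathbb E|R(S)|$, and it is monotone and submodular [2]. Since $\sigma(S)\ge|S|$, an additive error $\varepsilon$ is also a relative error of at most $\varepsilon$ for nonempty $S$. We write $\mathrm{OPT}$ for the largest spread of $k\le N$ seeds, so $\mathrm{OPT}\ge k$.

Define $X(v)$ and $\chi^\pm$ as in Table 1, and note that $|R(v)|\le X(v)$. Let $R^-$ and $X^-$ denote $R$ and $X$ after all edges are reversed. Then $t\in R(S)$ exactly when $R^-(t)$ meets $S$.

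Throughout, $\varepsilon,\eta\in(0,1)$ are rational. Running times count arithmetic operations and comparisons. All numbers will have polynomial bit length, so the polynomial-time claims also hold in the bit model.

We use the van den Berg–Kesten (BK) inequality [21]: for increasing events in finitely many independent bits, the probability that they occur with pairwise disjoint witnesses is at most the product of their probabilities.

## 3 Analysis on Lower and Upper Bounds of $\sigma(S)$

### 3.1 Preparations

The first two propositions show that the cascades of interest are short.

**Proposition 1.** We have $\mathbb EX(v)\le\sum_{t\ge0}(PP^t\mathbf 1)_v$. Hence (Out) implies $\chi^+\le1/(1-\rho)$, and (In) implies $\chi^-\le1/(1-\rho)$. Moreover, if $\sigma(\{v\})\le s$ for all $v$, then $\chi^+\le s^2$.

*Proof:* The event $u\in R(v)$ does not depend on the edges leaving $u$. Thus
$$\mathbb EX(v)=1+\sum_u\mathbb P(u\in R(v))\sum_w pp(u,w).$$
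A union bound over paths gives $\mathbb P(u\in R(v))\le\sum_t(PP^t)_{vu}$, which proves the first claim. For the last claim, $\sum_w pp(u,w)\le\sigma(\{u\})-1$, so $\mathbb EX(v)\le1+s(s-1)\le s^2$. □

The next proposition is the tree-graph bound of Aizenman and Newman [20], adapted to directed edges.

**Proposition 2.** If $\chi^+\le\chi$ and $\theta=1/(2\chi^2)$, then $\mathbb E e^{\theta X(v)}\le1+1/\chi\le2$ for every $v$.

*Proof:* Add a dummy edge $e_0$ with head $v$. Write $e\leadsto f$ if there is a chain of consecutive edges from $e$ to $f$ in which every edge after the first is live. We allow the trivial chain $e=f$. Then $X(v)=|\{f:e_0\leadsto f\}|$, and $\sum_f\mathbb P(e\leadsto f)\le\chi$ for every $e$.

Suppose $e_0\leadsto f_1,\dots,f_j$, with repetitions allowed. Choose an arborescence of chains from $e_0$ to these edges. After inserting trivial chains, it has the shape of a binary tree with $j$ labelled leaves and one extra branch above its top. There are $(2j-3)!!$ such shapes, where $(-1)!!=1$.

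The $2j-1$ chains have disjoint witnesses, namely their non-initial edges. Apply BK, and sum over the ends of the chains from the leaves upward. This gives $\mathbb EX(v)^j\le(2j-3)!!\,\chi^{2j-1}$. Finally, use $\sum_{j\ge1}(2j-3)!!\,x^j/j!=1-\sqrt{1-2x}$ at $x=1/2$. □

Given rational node weights $g:V\to[0,1]$, our goal is to approximate
$$F_h(v)=\mathbb E\Big[\mathbf 1\{X(v)\le h\}\prod_{x\in R(v)}g(x)\Big].$$

We describe the cascade by a depth-first search. For a node $v$, let $w_1,\dots,w_d$ be its out-neighbors and put $p_i=pp(v,w_i)$.

> Visit($v$): if $v$ is marked, return. Otherwise mark $v$ and, for $i=1,\dots,d$, call Visit($w_i$) with probability $p_i$.

Started with no marks, Visit($v$) marks $R(v)$ and makes $X(v)$ calls, counting the first. The *weight* of an execution is its probability times the product of $g$ over the nodes it marks.

Define matrices indexed by subsets of $V$ as follows. The entry $T_{v,s}(D,D')$ is the total weight of the executions of Visit($v$) that start with marked set $D$, end with $D'$, and make exactly $s$ calls. The matrix $L_{v,i,s}$ is defined in the same way for the part of the loop that runs over $w_i,\dots,w_d$.

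Let $a_v$ and $b_v$ act on the mark of $v$ by
$$a=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}0&1\\0&0\end{pmatrix},$$
and as the identity on all other marks. Thus $a_v$ finds $v$ marked, while $b_v$ finds it unmarked and marks it. Write $I$ for the identity. We have $L_{v,i,0}=\prod_{j\ge i}(1-p_j)\,I$. For $s\ge1$, we have $L_{v,d+1,s}=0$ and
$$T_{v,s}=\mathbf 1\{s=1\}\,a_v+g(v)\,b_vL_{v,1,s-1}, \tag{2}$$
$$Q_{v,i,s}=\sum_{r=1}^{s}T_{w_i,r}\,L_{v,i+1,s-r}, \tag{3}$$
$$L_{v,i,s}=(1-p_i)L_{v,i+1,s}+p_iQ_{v,i,s}. \tag{4}$$
These identities are exact, even when $G$ has cycles.

The choice of basis is essential. Put $c_v=b_v-I$. At a single node,
$$aa=a,\qquad ac=-a,\qquad ca=I-a+c,\qquad cc=-I-2c, \tag{5}$$
and matrices at different nodes commute.

A *word* $u$ is a product of letters $a_v$ or $c_v$ at $|u|$ distinct nodes. The words are linearly independent. A *table* is a linear combination $A=\sum_uA_u\,u$. Write $[I]A$ for the coefficient of the empty word, and set
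$$\|A\|_\infty=\max_u|A_u|,\qquad \|A\|=\sum_u4^{|u|}|A_u| .$$

**Proposition 3.** We have $F_h(v)=\sum_{s=1}^h[I]T_{v,s}$. For all tables $A,B$,
$$\|AB\|\le\|A\|\,\|B\|,\qquad \max\big(\|AB\|_\infty,\|BA\|_\infty\big)\le\|A\|_\infty\|B\|. \tag{6}$$

*Proof:* By definition, $F_h(v)$ is the sum of row $\varnothing$ of $\sum_{s\le h}T_{v,s}$. The first rows of $a$ and $c$ both sum to zero, so only the empty word contributes.

The four products in (5) have norms $4,4,9,9$, each at most $4\cdot4$. Multiplying over nodes gives $\|uu'\|\le\|u\|\|u'\|$ for words. The first inequality follows by bilinearity.

For the second, consider $xI+ya+zc$ at one node. Multiplication changes its coefficients as follows.

| Multiplier | On the right | On the left |
|---|---|---|
| $a$ | $(z,\ x+y-z,\ z)$ | $(0,\ x+y-z,\ 0)$ |
| $c$ | $(-z,\ -y,\ x-2z)$ | $(y-z,\ -y,\ x+y-2z)$ |

So one letter increases $\|\cdot\|_\infty$ by a factor of at most 4, and a word $u$ by a factor of at most $4^{|u|}$. Now sum over the words of $B$. □

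Proposition 3 says that the answer is a single coefficient, and that coefficientwise errors remain controlled under multiplication. We may therefore discard small coefficients, *even when their total mass is large*.

### 3.2 The calculation of $F_h$

For a table $A$, let $\tau$ be its $(W+1)$-st largest absolute coefficient, or $0$ if it has at most $W$ terms. Define Shrink($A$) by replacing each coefficient $y$ with $\operatorname{sign}(y)\max(|y|-\tau,0)$. This is a signed form of the Misra–Gries reduction [17], [18]. It leaves at most $W$ terms, and
$$\|\mathrm{Shrink}(A)-A\|_\infty\le\tau,\qquad \|\mathrm{Shrink}(A)\|+W\tau\le\|A\|. \tag{7}$$

**Algorithm 1: TableSearch($g,h,\eta$)**

1. Set $W=\lceil h\,36^h/\eta\rceil$ and $\tilde L_{v,i,0}=L_{v,i,0}$ for all $v,i$.
2. For $s=1,\dots,h$:
   - For every $v$, compute $\tilde T_{v,s}$ from the stored tables by (2).
   - For every $v$, set $\tilde L_{v,d+1,s}=0$. For $i=d,\dots,1$, compute $\tilde Q_{v,i,s}$ by (3), and set
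   $$\tilde L_{v,i,s}=\mathrm{Shrink}\big((1-p_i)\tilde L_{v,i+1,s}+p_i\tilde Q_{v,i,s}\big).$$
3. Output $\sum_{s=1}^h[I]\tilde T_{v,s}$ for every $v$.

**Theorem 1.** On every network, Algorithm 1 deterministically computes $F_h(v)$ within additive error $\eta$ for all $v$. Its total time is $(N+m)\,2^{O(h)}\eta^{-2}\log(2/\eta)$.

*Proof:* Let $\beta_0=1$ and $\beta_s=9\sum_{r=1}^s\beta_{r-1}\beta_{s-r}$. Then $\beta_s$ is $9^s$ times the $s$-th Catalan number, so $\beta_s\le36^s$. We show by induction on $s$ that, for all $v$ and $i$,
$$\|L_{v,i,s}\|,\ \|\tilde L_{v,i,s}\|\le\beta_s,\qquad \|\tilde L_{v,i,s}-L_{v,i,s}\|_\infty\le s\beta_s/W. \tag{8}$$
The case $s=0$ is immediate. Assume (8) for all indices below $s$.

Since $\|a_v\|=4$ and $\|b_v\|=5$, equations (2) and (6) give, for $1\le r\le s$,
$$\|T_{v,r}\|,\ \|\tilde T_{v,r}\|\le9\beta_{r-1},\qquad \|\tilde T_{v,r}-T_{v,r}\|_\infty\le9(r-1)\beta_{r-1}/W. \tag{9}$$
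Fix $v$, and drop the subscripts $v$ and $s$. By (3) and (6), both $\|Q_i\|$ and $\|\tilde Q_i\|$ are at most $\beta_s$. Expanding each difference of products as $(\tilde T-T)\tilde L+T(\tilde L-L)$, we also get
$$\|\tilde Q_i-Q_i\|_\infty\le\frac9W\sum_{r=1}^s\big((r-1)+(s-r)\big)\beta_{r-1}\beta_{s-r}=\frac{(s-1)\beta_s}{W}. \tag{10}$$

It remains to show that the errors of Shrink do not grow with the degree $d$. Let $\tau_i$ be the threshold used at step $i$. Put $\delta_{d+1}=0$ and $\delta_i=(1-p_i)\delta_{i+1}+\tau_i$. By (7),
$$\|\tilde L_i\|+W\delta_i\le(1-p_i)\big(\|\tilde L_{i+1}\|+W\delta_{i+1}\big)+p_i\beta_s .$$
Downward induction on $i$ shows that the left side is at most $\beta_s$. Hence $\|\tilde L_i\|\le\beta_s$ and $\delta_i\le\beta_s/W$. Similarly, (4) gives $\|L_i\|\le\beta_s$. A further downward induction, using (4), (7) and (10), gives
$$\|\tilde L_i-L_i\|_\infty\le\delta_i+(s-1)\beta_s/W\le s\beta_s/W.$$
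This proves (8). By (9) and Proposition 3, the error of the output is at most
$$\sum_{s=1}^h9(s-1)36^{s-1}/W\le h\,36^h/W\le\eta .$$

Every stored table $\tilde T$ or $\tilde L$ has $O(W)$ words, each with at most $h$ letters. The product of two such words has at most $3^h$ terms. We form $O((N+m)h^2)$ products of tables and collect equal words by sorting. This gives the stated time.

For the bit length, let $q$ be a common denominator of all values of $pp$ and $g$. By induction, the coefficients of $\tilde T_{v,s}$ lie in $q^{-sN}\mathbb Z$, and those of $\tilde L_{v,i,s}$ lie in $q^{-(sN+d-i+1)}\mathbb Z$. Shrink preserves these sets, and (8) and (9) bound the magnitudes. □

### 3.3 An example

**Example 1.** Let $x_1,\dots,x_n$ have no out-neighbors, and let $g(x_i)=1/2$. A call to a uniformly random one of these nodes has the table
$$A=\frac1n\sum_i\Big(a_{x_i}+\frac12b_{x_i}\Big)=\frac12I+\frac1n\sum_i\Big(a_{x_i}+\frac12c_{x_i}\Big).$$
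Two successive calls have total weight $[I]A^2=\frac14+\frac1{4n}$, where the second term comes from collisions.

For large $n$, every coefficient in the first expression is small, so discarding small coefficients would lose everything. In the second expression, we discard a total mass of $3/2$, yet the answer changes by only $1/(4n)$. □

### 3.4 The lower and upper bounds

Run Algorithm 1 twice on the reversed network. Let $C_t$ be its output at $t$ for $g\equiv1$, and let $A_t$ be its output for $g=\mathbf 1_{V\setminus S}$. Define
$$\mathrm{LB}(S)=\sum_t(C_t-A_t-2\eta),\qquad \mathrm{UB}(S)=\sum_t(1-A_t+\eta).$$

**Theorem 2.** For every network and seed set, $\mathrm{LB}(S)\le\sigma(S)\le\mathrm{UB}(S)$, and
$$\mathrm{UB}(S)-\mathrm{LB}(S)\le\sum_t\mathbb P(X^-(t)>h)+4N\eta. \tag{11}$$
If $\chi^-\le\chi$, bounds that differ by at most $\varepsilon$ can be computed deterministically in time $(N/\varepsilon)^{O(\chi^2)}$. In particular, under (In) with fixed $\rho<1$, the spread has an FPTAS with running time $(N/\varepsilon)^{O((1-\rho)^{-2})}$.

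*Proof:* By Theorem 1, $C_t$ is within $\eta$ of $\mathbb P(X^-(t)\le h)$, and $A_t$ is within $\eta$ of $\mathbb P(X^-(t)\le h,\ t\notin R(S))$. Therefore
$$C_t-A_t-2\eta\le\mathbb P(t\in R(S))\le1-A_t+\eta .$$
The two sides differ by $1-C_t+3\eta\le\mathbb P(X^-(t)>h)+4\eta$. Summing over $t$ proves the first two claims.

Proposition 2 on the reversed network gives $\mathbb P(X^-(t)>h)\le2e^{-h/(2\chi^2)}$. Choose $h=\lceil2\chi^2\ln(4N/\varepsilon)\rceil$ and $\eta=\varepsilon/(8N)$. Then (11) is at most $\varepsilon$, and Theorem 1 gives the running time. □

The value of $\chi$ need not be known. One can increase $h$ until the computed gap is at most $\varepsilon$.

## 4 Deterministic Greedy Algorithm

**Algorithm 2: TableGreedy($k$)**

1. Set $S=\varnothing$.
2. Repeat $k$ times: for each $v\notin S$, compute bounds on $\sigma(S\cup\{v\})$ with gap at most $1/(11k)$. Add to $S$ the node with the largest lower bound.
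3. Output $S$.

**Corollary 1.** If $\chi^-\le\chi$, Algorithm 2 runs in deterministic time $N^{O(\chi^2)}$ and returns $k$ seeds with spread at least $(1-1/e)\,\mathrm{OPT}$. Under (In), one may take $\chi=1/(1-\rho)$.

*Proof:* By monotonicity and submodularity, some node has marginal gain at least $(\mathrm{OPT}-\sigma(S))/k$. The selected node falls short of this by at most $1/(11k)$. After $k$ steps,
$$\mathrm{OPT}-\sigma(S)\le(1-1/k)^k\,\mathrm{OPT}+1/11 .$$
Now $(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-1/(4ek)$. Since $\mathrm{OPT}\ge k$ and $4e<11$, the right side is at most $\mathrm{OPT}/e$. □

## 5 Discussions on the Bounds

We consider three further questions. Which networks does Theorem 2 cover? What does Algorithm 1 give under (Out)? Can simulation be avoided under (Out) for large seed sets?

### 5.1 Which networks are covered

The hypothesis of Theorem 2 concerns the actual cascades, so it can hold when the series in (1) diverges. For example, suppose that $pp(u,v)=pp(v,u)$ and that every single node has spread at most $s$. Then $\chi^-=\chi^+\le s^2$ by Proposition 1, and Theorem 2 gives an FPTAS for each fixed $s$.

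Exact evaluation remains #P-hard under Turing reductions when both (In) and (Out) hold with any fixed $\rho>0$. To see this, multiply all probabilities of an arbitrary instance by $y$. The spread is a polynomial in $y$ of degree at most $m$, so its values at $m+1$ points $y\le\rho/N$ determine it.

**Example 2.** Join nodes $x_0,\dots,x_\ell$ by diamonds. Each $x_{i-1}$ has edges of probability $1/2$ to two new nodes, and each of these has an edge of probability $1/4$ to $x_i$. Join $x_\ell$ to $\lceil(64/15)^\ell\rceil$ leaves by edges of probability $1/2$. Then (In) holds with $\rho=1/2$.

A diamond transmits with probability $15/64$, so $\sigma(\{x_0\})<4$. The series (1) assigns it the weight $16/64$, and so is at least $\frac12(16/15)^\ell=\Omega(N^{0.04})$. □

### 5.2 Small seed sets under (Out)

**Theorem 3.** Suppose a bound $\chi\ge\chi^+$ is given, such as $\chi=1/(1-\rho)$ under (Out). The following can be computed deterministically within additive error $\varepsilon$:

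(a) all $N$ values $\sigma(\{v\})$, in total time $(N+m)(2\chi/\varepsilon)^{O(\chi^2)}$;

(b) $\sigma(S)$ for a given $S$, in time $(N+m)\,2^{O(\chi|S|)}(2\chi/\varepsilon)^{O(\chi^2)}$.

*Proof:* Let $\theta=1/(2\chi^2)$. For (b), add a node $v_0$ with probability-one edges to $S$, so that $\sigma(\{v_0\})=\sigma(S)+1$. Existing marks can only reduce the number of calls in a search. Hence, given the past, the number of calls generated by the visit from $v_0$ to a seed $s$ is stochastically at most $X(s)$. Proposition 2 gives
$$\mathbb Ee^{\theta X(v_0)}\le e^\theta(1+1/\chi)^{|S|}\le2e^{|S|/\chi}.$$

In both parts, we thus need $\mathbb E|R|$ for a search with $\mathbb Ee^{\theta X}\le B$, where $B=2$ or $B=2e^{|S|/\chi}$. Since $|R|\le X\le(2/\theta)e^{\theta X/2}$,
$$\mathbb E\big[|R|\,\mathbf 1\{X>h\}\big]\le4\chi^2Be^{-\theta h/2}\le\varepsilon/3$$
for some $h=O(\chi^2\log(\chi B/\varepsilon))$.

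Put $y=\varepsilon/(3h^2)$. For integers $0\le r\le h$,
$$0\le r-\frac{1-(1-y)^r}{y}\le\frac{yr^2}{2}\le\frac\varepsilon3 .$$
Run Algorithm 1 with $\eta=\varepsilon y/6$, once for $g\equiv1$ and once for $g\equiv1-y$. The difference of the outputs, divided by $y$, is within $\varepsilon$ of $\mathbb E|R|$. Theorem 1 gives both running times. □

Adding $\varepsilon$ to the estimates in (a) gives valid initial upper bounds for UBLF, each within a factor $1+2\varepsilon$ of the true spread. For fixed $\chi$, part (b) is an FPTAS when $|S|=O(\log N)$.

### 5.3 Arbitrary seed sets under (Out)

Under (Out), cascades from many seeds can converge on one node, so reverse cascades need not be short. We treat the few nodes with heavy incoming flow as additional seeds. We then express marginal gains through the spreads of small sets.

In this part, $\rho\in(0,1)$ is a fixed rational, and implied constants may depend on it. Put $z=2/(1+\rho)$ and $\kappa=1/(1-z\rho)$. For a walk $\gamma$, let $p(\gamma)$ be the product of its probabilities, and call $p(\gamma)z^{|\gamma|}$ its *load*. By (Out), the walks from any one node have total load at most $\kappa$.

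For $M\ge1$, call a set $A$ *$M$-light* if no edge enters a node of $A$ and, for every $x\notin A$, the walks from $A$ to $x$ have total load at most $M$.

**Lemma 1.** Assume (Out). If $A$ is $M$-light and $v\notin A$, then $\sigma(A\cup\{v\})-\sigma(A)$ can be computed deterministically within additive error $\varepsilon$ in time $N^{O(M\log(2M/\varepsilon))}$.

*Proof:* Let $Y_t$ count the nodes of $A$ that reach $t$. The gain equals $\sum_t\mathbb P(t\in R(v),\,Y_t=0)$. Define
$$\mu_j=\sum_t\mathbb E\Big[\mathbf 1\{t\in R(v)\}\binom{Y_t}{j}\Big].$$

*Step 1: bounding the moments.* Clearly $\mu_0\le\kappa$. For $j\ge1$, suppose that $v$ and distinct $s_1,\dots,s_j\in A$ all reach $t$. Choose a live simple path $\gamma_0$ from $v$ to $t$. For $i=1,\dots,j$, let $\gamma_i$ follow a live simple path from $s_i$ to $t$ until it first meets an earlier path. No edge enters $A$, so $\gamma_i$ has positive length and ends outside $A$.

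The paths in $\Gamma=(\gamma_0,\dots,\gamma_j)$ are edge-disjoint, and they determine $t,s_1,\dots,s_j$. Hence $j!\,\mu_j\le\sum_\Gamma p(\Gamma)$, where $p(\Gamma)=\prod_ip(\gamma_i)$ and the sum runs over all possible such sequences.

Let $|\Gamma|$ be the total length, and let $n_i$ count the nodes of $\gamma_0\cup\dots\cup\gamma_i$. For $i\ge1$, the path $\gamma_i$ has at most $n_{i-1}$ possible ends, each receiving load at most $M$. Summing successively over $\gamma_j,\dots,\gamma_0$ gives
$$\sum_\Gamma\frac{p(\Gamma)z^{|\Gamma|}}{n_0\cdots n_{j-1}}\le\kappa M^j .$$
Also, $n_0\cdots n_{j-1}\le|\Gamma|^j\le j!\,z^{|\Gamma|}/(\ln z)^j$. It follows that $\mu_j\le\kappa(M/\ln z)^j$.

Put $\alpha=(1-\rho)/(4M)$. Since $\ln z\ge1-1/z=(1-\rho)/2$,
$$\sum_t\mathbb E\big[\mathbf 1\{t\in R(v)\}(1+\alpha)^{Y_t}\big]=\sum_j\alpha^j\mu_j\le2\kappa. \tag{12}$$

*Step 2: approximating the event $Y_t=0$.* We apply Euler summation to inclusion–exclusion. Let
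$$\psi(w)=\frac{1-w}{1-(1-\alpha)w},\qquad r=1+\alpha/2 .$$
The pole of $\psi$ lies outside $|w|\le r$. The circle $|w|=r$ maps to a circle with diameter endpoints $\psi(r)$ and $\psi(-r)$. Direct substitution gives $|\psi(r)|\le1$ and $|\psi(-r)|\le1+\alpha$. Thus $|\psi|\le1+\alpha$ on $|w|=r$.

For an integer $n\ge0$, let $f(n)$ be the sum of the Taylor coefficients of $\psi(w)^n$ of orders $0,\dots,\ell$. The sum of all the coefficients is $\psi(1)^n=\mathbf 1\{n=0\}$. By Cauchy's estimate,
$$|f(n)-\mathbf 1\{n=0\}|\le(2/\alpha)\,r^{-\ell}(1+\alpha)^n. \tag{13}$$
Now $\psi^n=\sum_j\binom nj(\psi-1)^j$. The series $\psi-1=-\alpha w/(1-(1-\alpha)w)$ has no constant term, and its absolute coefficients sum to 1. Therefore $f(n)=\sum_{j=0}^\ell\omega_j\binom nj$, with explicit rationals $|\omega_j|\le1$.

By (12) and (13), the sum $\sum_{j\le\ell}\omega_j\mu_j$ is within $\varepsilon/2$ of the gain for some $\ell=O(M\log(2M/\varepsilon))$.

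*Step 3: evaluating the moments.* Inclusion–exclusion gives
$$\mu_j=\sum_{J\subseteq A,\ |J|=j}\ \ \sum_{\varnothing\ne J'\subseteq J\cup\{v\}}(-1)^{|J'|+1}\sigma(J').$$
Over all $j\le\ell$, there are at most $K=(\ell+1)N^\ell2^{\ell+1}$ terms, each with at most $\ell+1$ seeds. Evaluate each within $\varepsilon/(2K)$ by Theorem 3(b). The total error is at most $\varepsilon$, and the time is as stated. □

**Theorem 4.** Assume (Out) with fixed $\rho<1$. In deterministic time $N^{O(\varepsilon^{-1}\log(2/\varepsilon))}$, one can

(a) approximate $\sigma(S)$ within relative error $\varepsilon$, for any given $S$;

(b) find at most $k$ seeds with spread at least $(1-1/e-\varepsilon)\,\mathrm{OPT}$, for any given $k$.

*Proof:* Set $M=\lceil2\kappa^2/\varepsilon\rceil$. The vector $\lambda^S=\Pi_0^S(I-zPP)^{-1}$ lists the total load of the walks from $S$ to each node. Let
$$\bar S=S\cup\{x:\lambda^S_x>M\}.$$
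This set is increasing in $S$. The entries of $\lambda^S$ sum to at most $\kappa|S|$, so $|\bar S\setminus S|\le\kappa|S|/M$. Each single node has spread at most $\kappa$. Hence
$$|\bar S|\le2|S|,\qquad 0\le\sigma(\bar S)-\sigma(S)\le\varepsilon|S|/2. \tag{14}$$

Delete all edges that enter nodes of $\bar S$. This preserves the spread of every superset of $\bar S$. In the resulting network, every subset of $\bar S$ is $M$-light. Indeed, split each original walk from $S$ to $x\notin\bar S$ at its last visit to $\bar S$. Since $\lambda^S\ge1$ on $\bar S$, the surviving walks from $\bar S$ to $x$ have total load at most $\lambda^S_x\le M$. No walk of positive length ends in $\bar S$.

For (a), write $\sigma(\bar S)$ as a sum of $|\bar S|$ successive marginal gains in this network. Compute each within $\varepsilon/4$ by Lemma 1. By (14), the total error is at most $\varepsilon|S|\le\varepsilon\sigma(S)$.

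For (b), start with $S_0=\varnothing$. Given $S_i$, use Lemma 1 to estimate $\sigma(\bar S_i\cup\{v\})-\sigma(\bar S_i)$ within $\varepsilon/4$ for every $v\notin\bar S_i$. Put $S_{i+1}=S_i\cup\{v\}$ for a node $v$ with the largest estimate, or $S_{i+1}=S_i$ if $\bar S_i=V$.

The set $\bar S_{i+1}$ contains $\bar S_i$ and the selected node. Monotonicity and submodularity therefore give
$$\mathrm{OPT}-\sigma(\bar S_{i+1})\le(1-1/k)\big(\mathrm{OPT}-\sigma(\bar S_i)\big)+\varepsilon/2 .$$
So $\sigma(\bar S_k)\ge(1-1/e)\mathrm{OPT}-\varepsilon k/2$. By (14) and $\mathrm{OPT}\ge k$, the set $S_k$ has the required spread. □

## 6 Related Work

**Deterministic bounds.** The closest work is [1], which supplies conditions (In) and (Out) and the question about lower bounds. Lemonnier et al. [9] proved spectral upper bounds. Khim et al. [10] gave upper and lower bounds for threshold and triggering models, and Abbe et al. [11] gave nonbacktracking bounds for IC. Lokhov and Saad [12] estimated the spread by message passing. These methods do not guarantee a prescribed accuracy on all networks satisfying (In). Exact evaluation is possible at bounded treewidth [13].

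**Randomized algorithms.** Reverse sampling [4] and sketches [5] greatly reduce the cost of simulation. Seddighin [6] and Zhang [7] achieved nearly linear time for influence maximization with any budget. Feng, Fu and Guo [8] gave a randomized approximation scheme for two-terminal reliability. These algorithms need no condition such as (In) and are much faster than ours, but they rely on sampling.

**Derandomization.** Feng et al. [14] obtained deterministic counting algorithms by enumerating the short runs of a local sampler. Such enumeration is polynomial for cascades of logarithmic size when degrees are bounded, but only quasi-polynomial in general. Theorem 1 removes this dependence on the degree. The general DNF counting algorithm of [15] has a superpolynomial time bound at the accuracy we need. Balanced hashing [16] approximately counts paths of logarithmic length, whose vertices must be distinct. Cascades instead involve arbitrary patterns of coincidences between branches.

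Several of our ingredients are borrowed. The tail bound is from [20], and Shrink is from [17], [18]. Discarding small coefficients under an $\ell_1$ bound is familiar from Kushilevitz and Mansour [19]. The change of variable in Lemma 1 is classical, and similar maps are used in Barvinok's interpolation method [22]. Our main new step is to represent the marks of the search in a basis where coefficientwise accuracy survives composition and determines the answer.

## 7 Conclusion

Monte-Carlo simulation can be removed from IC influence maximization under either convergence condition of [1], provided that it holds with a fixed margin. Under the incoming condition, the spread has an FPTAS with certified lower and upper bounds, and the ratio $1-1/e$ is attained deterministically. Under the outgoing condition, there is an FPTAS for seed sets of logarithmic size, and the ratio $1-1/e-\varepsilon$ is attained in polynomial time for each fixed $\varepsilon$.

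We have not obtained an FPTAS for arbitrary seed sets under (Out) alone, or for the critical case $\rho=1$, which includes the weighted cascade model.

## References

[1] C. Zhou, P. Zhang, W. Zang, and L. Guo, "On the upper bounds of spread for greedy algorithms in social network influence maximization," IEEE TKDE, 2015.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in KDD 2003.

[3] W. Chen, C. Wang, and Y. Wang, "Scalable influence maximization for prevalent viral marketing in large-scale social networks," in KDD 2010.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in SODA 2014.

[5] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck, "Sketch-based influence maximization and computation: Scaling up with guarantees," in CIKM 2014.

[6] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

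[7] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[8] W. Feng, Y. Fu, and H. Guo, "Approximating two-terminal network reliability," arXiv:2608.02523, 2026.

[9] R. Lemonnier, K. Scaman, and N. Vayatis, "Tight bounds for influence in diffusion networks and application to bond percolation and epidemiology," in NIPS 2014.

[10] J. Khim, V. Jog, and P.-L. Loh, "Computing and maximizing influence in linear threshold and triggering models," in NIPS 2016.

[11] E. Abbe, S. Kulkarni, and E. J. Lee, "Nonbacktracking bounds on the influence in independent cascade models," in NIPS 2017.

[12] A. Y. Lokhov and D. Saad, "Scalable influence estimation without sampling," arXiv:1912.12749.

[13] M. Požar, "Exact greedy influence maximization in linear time on bounded-treewidth graphs," arXiv:2609.19960, 2026.

[14] W. Feng, H. Guo, C. Wang, J. Wang, and Y. Yin, "Towards derandomising Markov chain Monte Carlo," in FOCS 2023.

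[15] P. Gopalan, R. Meka, and O. Reingold, "DNF sparsification and a faster deterministic counting algorithm," Computational Complexity, 2013.

[16] N. Alon and S. Gutner, "Balanced families of perfect hash functions and their applications," ACM Transactions on Algorithms, 2010.

[17] J. Misra and D. Gries, "Finding repeated elements," Science of Computer Programming, 1982.

[18] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," in PODS 2012.

[19] E. Kushilevitz and Y. Mansour, "Learning decision trees using the Fourier spectrum," SIAM Journal on Computing, 1993.

[20] M. Aizenman and C. M. Newman, "Tree graph inequalities and critical behavior in percolation models," Journal of Statistical Physics, 1984.

[21] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," Journal of Applied Probability, 1985.

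[22] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.
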